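# Limits of Last-Step Certificates for Continuous-Time Value Iteration on Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate value iteration is usually stopped once the last update is small. Moreno-Mora and Streif showed that the resulting controller is stabilizing if the residual is at most a fraction $c<1$ of its running cost over one horizon. Their comparison with the optimal cost also requires bounds on all earlier errors. We study what the last step certifies by itself, for linear-quadratic problems and continuous nonnegative iterates that pass the test at every state. For each $c\le1/2$, we construct a stable single-input problem of order $O(c^{-1}\log^2(1/c))$ on which such iterates give arbitrarily large closed-loop cost from a fixed initial state. Conversely, for a problem of order $n$, the cost is within a problem-dependent factor $1+O(c)$ of the optimum if $c$ is below a constant times $1/n^2$. If the slowest time constant of the optimal closed loop is at most $n$ horizons, a constant times $1/(n\log n)$ suffices. In this class, the critical tolerance is therefore $1/n$ up to logarithmic factors. For quadratic iterates, the exact worst-case factor is $(1+c^2)^2/(1-c^2)^2$, and for error-free value iteration it is $1+\frac{27}{16}c^2+O(c^4)$.

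## I. Introduction

Value iteration (VI) approximates an optimal value function by repeated minimization over a short horizon. When the iterates are fitted numerically, one would like to judge the final one without knowing how it was obtained. Relaxed dynamic programming is the standard tool for this purpose, since it turns a one-step inequality into a bound on the closed-loop cost [2]–[4].

Moreno-Mora and Streif [1] developed such a test in continuous time. They bound the last update by $c_\delta$ times the running cost of the controller over one horizon, and the last approximation error by $c_e$ times the minimal cost over one horizon. If $c_e+c_\delta<1$, the controller is stabilizing and its cost is bounded in terms of the iterate. If the errors of *all earlier iterations* are bounded as well, the cost exceeds the optimum by at most the factor

$$\alpha_{e,\delta}=\frac{1+c_e}{1-c_e-c_\delta}.$$

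They observe numerically that this factor is conservative.

This raises two questions: whether the assumption on the earlier iterations can be removed, and how far the factor can be lowered. The first is delicate because the running cost depends on the iterate under test. An iterate that causes wasteful inputs enlarges its own tolerance.

Earlier analyses use other information. Heydari [5] bounds the error of every iteration by a fraction of the state cost. Granzotto et al. [6] obtain near-optimality bounds from stopping criteria along discrete-time VI. Hansson and Wahlberg [7] prove a sharp bound in terms of the distance to the optimal value function. Second-order bounds are known for linear-quadratic (LQ) receding-horizon control [8], [9], but they involve the distance to the Riccati solution and plant-dependent constants. Couthures et al. [10] compute exact worst cases over classes of LQ problems for other criteria. We know of no earlier result that answers either question.

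We address both for LQ problems, with the test imposed at every state. Theorem 1 shows that no positive tolerance bounds the suboptimality for all plants. Theorem 2 shows that a tolerance depending only on the order of the plant does, with a problem-dependent constant. The two results match up to logarithmic factors when the optimal time constants are at most $n$ horizons; without this restriction, a gap between $1/n^2$ and $\log^2 n/n$ remains. Theorem 3 gives the exact worst-case factors for quadratic and for error-free iterates.

*Notation:* $\|\cdot\|$ denotes the norm of the Euclidean or Hilbert space at hand, or the induced operator norm. The letter $C$ denotes absolute constants, and $M$ denotes constants that depend only on the control problem and the horizon. Both may change from line to line.

## II. Problem Setup and Preliminaries

An *LQ problem of order $n$* consists of

$$\dot x=Ax+Bu,\qquad \ell(x,u)=x^\top Qx+u^\top Ru,\qquad x\in\mathbb R^n,$$

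with $(A,B)$ stabilizable and $Q,R\succ0$, and a horizon $T>0$. Its optimal value is $V_\infty(x)=x^\top P_\infty x$. Let $\tau\ge1$ be the smallest number such that all poles of the optimal closed loop have real part at most $-1/(\tau T)$. Rescaling time and the input, we take $T=1$ and $R=I$ unless stated otherwise. All results therefore hold for every $T$.

For a trajectory $z=(x(\cdot),u(\cdot))$, we write $x_k=x(k)$ and call the restriction $z_k$ to $[k,k+1]$ a *step*. Steps are measured in the $L^2$ norm defined by $\ell$. Thus $\|z_k\|^2$ is the running cost and $\|z\|^2=\sum_k\|z_k\|^2$ is the total cost. Since $Q\succ0$, finite total cost implies $\sum_k\|x_k\|^2<\infty$.

### Value iteration and the last-step test

For a continuous $W\ge0$, let

$$\mathcal TW(x)=\min\{\|z_0\|^2+W(x_1):x_0=x\}.$$

The minimum is attained by weak compactness. We denote the running cost of a minimizer by $L(x)$. The scheme of [1] is $\hat V_{j+1}=\mathcal T\hat V_j+e_j$ with $\hat V_0=0$. Its error-free iterates are denoted by $V_j$.

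**Assumption 1.** The function $W:\mathbb R^n\to[0,\infty)$ is continuous, $W(0)=0$, and, for a given $c\in(0,1)$,

$$|\mathcal TW(x)-W(x)|\le cL(x)\tag{1}$$

for every $x\in\mathbb R^n$ and every minimizer.

Since $V_1\le L$, the last-step conditions of [1] imply (1) for $W=\hat V_i$ and $c=c_e+c_\delta$. Conversely, (1) gives these conditions with $e_i=0$ and $c_\delta=c$. If the earlier errors are unrestricted, any $W$ can be the iterate $\hat V_i$.

The controller applies a minimizer over each horizon. We denote its cost by $J_W(x_0)$; our statements hold for every choice of minimizers. Summing (1) along the closed loop gives, as in [1],

$$(1-c)J_W\le W.\tag{2}$$

## III. Main Results

### A. Unbounded suboptimality

The example needs a filter whose state records the input in each of the last $N$ horizons almost separately.

**Lemma 1.** Let $0<\theta\le1/8$ and $\varepsilon=\theta^2/10$, and let $N$ be the smallest integer with $\theta(1+\theta)^{N-1}\ge2$. There are a matrix $F$ with $F+F^\top=-2\theta I$, of order between $4N$ and $C\theta^{-1}\log^2(1/\theta)$, and vectors $g,h$ such that $\psi(s)=h^\top e^{Fs}g$ satisfies $\|\psi\|_{L^2(0,1)}=1$ and

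$$\sum_{j>-N,\ j\ne0}(1+\theta)^{j/2}\|\psi\|_{L^2(j,j+1)}\le\frac{\varepsilon\sqrt\theta}{8}.\tag{3}$$

*Proof.* For integers $N'\ge N$ and $q\ge1$, consider the Dirichlet kernel

$$D(s)=\frac1{8N'+1}\sum_{|r|\le4N'}\cos\frac{2\pi rs}{N'}.$$

We have $D(s)\ge1/2$ for $|s|\le1/24$. At distance at least $1/2$ from $N'\mathbb Z$, we have $|D(s)|\le((8N'+1)|\sin(\pi s/N')|)^{-1}\le1/8$.

Let $\psi$ be $e^{-\theta s}D(s-\frac12)^q$, normalized in $L^2(0,1)$. It is realized by one real mode and $4qN'$ oscillators, all with damping $\theta$. This gives $F$ of order $8qN'+1$.

The norm of $\psi$ on $(j,j+1)$ equals $e^{-\theta j}$ if $N'$ divides $j$, and is at most $4^{1-q}e^{-\theta j}$ otherwise. With $\rho=e^{-\theta}\sqrt{1+\theta}\in[e^{-\theta},e^{-\theta/2}]$, the sum in (3) is at most

$$\frac{4^{1-q}\rho^{-N}}{1-\rho}+\frac{\rho^{N'}}{1-\rho^{N'}}.$$

Since $\theta N=O(\log(1/\theta))$, suitable $q=O(\log(1/\theta))$ and $N'=O(\theta^{-1}\log(1/\theta))$ give (3). ∎

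**Theorem 1.** For every $c\in(0,1/2]$, there is a single-input LQ problem of order $n\le Cc^{-1}\log^2(1/c)$, with $A$ Hurwitz and $\tau\le n$, that has the following property. For some fixed state $x_0$, there are functions $W$ satisfying Assumption 1 and $\mathcal TW\le W$ for which $J_W(x_0)$ is arbitrarily large.

The construction divides time into cycles. In each cycle, $W$ charges a penalty at every step until an input pulse has been applied. The pulse becomes slightly cheaper with each step, but the penalty outweighs this saving. The controller therefore pays at once, and the payment makes the penalty small relative to $L$.

*Proof.* *Plant.* Apply Lemma 1 with $\theta=c/4$. The state is $x=(\sigma,\xi)$ with scalar $\sigma$, the initial state is $x_0=(1,0)$, and

$$\dot\sigma=-\frac{\sigma}{4N},\qquad \dot\xi=F\xi+gv,\qquad v=u+\eta g^\top\xi,$$

$$\ell=\sigma^2+\xi^\top(2\theta\eta I-\eta^2gg^\top)\xi+u^2.$$

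Here $0<\eta<\theta/\|g\|^2$ is fixed below. Then $Q\succ0$ and $A$ is Hurwitz. Differentiation gives

$$\ell+\tfrac{d}{dt}\bigl(2N\sigma^2+\eta\|\xi\|^2\bigr)=v^2.$$

Hence $V_\infty=2N\sigma^2+\eta\|\xi\|^2$, the optimal feedback is $v=0$, and $\tau=4N\le n$. We use $v$ as the input. For $W=V_\infty+\Delta$,

$$\mathcal TW=V_\infty+\mathcal S\Delta,\qquad \mathcal S\Delta(x)=\min_v\bigl\{\|v\|^2+\Delta(x(1))\bigr\},$$

and both problems have the same minimizers.

*Prices.* Fix an integer $\nu\ge1$ and put $K=\nu N$. In this proof, step $k$ is the interval $[k-1,k]$, and $v_k$ is the input on it. Group the steps $1,\dots,K$ into $\nu$ consecutive cycles of length $N$. Define

$$p_{K+1}=e^{-\nu/2},\qquad p_k=\begin{cases}\theta p_{k+1},&N\mid k,\\(1+\theta)p_{k+1},&\text{otherwise.}\end{cases}$$

Then $p_j\le(1+\theta)^{k-j}p_k$ for $j\le k$, with equality within a cycle. The choice of $N$ gives $p_{jN+1}\ge2p_{(j+1)N+1}$, so

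$$p_1\ge(2/\sqrt e)^\nu.\tag{4}$$

Let $b_k$ be the sum of the first prices of all cycles after the one containing $k$. Then $b_k\le2p_k/\theta$, and hence $p_k+b_k\le3p_{k+1}/\theta$. Using $(1+\varepsilon)^2\le1+3\varepsilon$ and $\theta p_{k+1}\le p_k$, we obtain

$$(1+\varepsilon)^2(p_k+b_k)<p_k+b_k+\theta p_{k+1}\le4p_k/\theta.\tag{5}$$

Call an input *admissible* if $\|v_j\|^2\le4p_j/\theta$ in every step. Along an admissible input from $x_0$, during step $k$,

$$\|\xi(t)\|\le\frac{2\|g\|}{\sqrt\theta}\sum_{j\ge0}e^{-\theta(j-1)}(1+\theta)^{j/2}\sqrt{p_k}.$$

The series converges. We can thus fix $\eta$, independently of $\nu$, such that $|u-v|\le\sqrt{p_k}/4$ during step $k$. Along admissible inputs, therefore,

$$\|v_k\|^2>p_k\quad\Longrightarrow\quad\text{step $k$ has running cost greater than }p_k/2.\tag{6}$$

*Separation.* The *pulse* in step $l$ is $v(t)=(1+\varepsilon)\sqrt{p_l}\,\psi(l-t)$, $t\in[l-1,l]$. Define three sets of states reached from $x_0$ at time $k$:

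- $\mathcal A_k$ is reached by admissible inputs, with $\mathcal A_0=\{x_0\}$.
- $\mathcal U_k$ is reached by admissible inputs with $\|v_l\|^2\le p_l$ in all steps $l\le k$ of the cycle containing $k$.
- $\mathcal P_k$ is reached by admissible inputs that equal the pulse in some step $l\le k$ of that cycle.

These sets are compact, being images of weakly compact sets of inputs.

We claim that $\mathcal U_k\cap\mathcal P_k=\emptyset$. For $l\le k$ in the same cycle, consider the linear function of the state

$$h^\top e^{F(l-k)}\xi(k)=\int_0^k\psi(l-t)v(t)\,dt.$$

By (3), the steps other than $l$ of an admissible input contribute at most $\varepsilon\sqrt{p_l}/4$ in modulus. The function is thus at most $(1+\varepsilon/4)\sqrt{p_l}$ on $\mathcal U_k$. After a pulse in step $l$, it is at least $(1+3\varepsilon/4)\sqrt{p_l}$. This proves the claim.

*Terminal cost.* For $k\in\mathbb Z$, let $\Sigma_k$ be the slab of states with $\sigma=e^{-s/(4N)}$, $|s-k|\le1/2$. Every step maps $\Sigma_k$ into $\Sigma_{k+1}$, and $\mathcal A_k$ lies in the interior of $\Sigma_k$. Put $\Delta=0$ on the invariant region $\sigma\le e^{-(K+1/2)/(4N)}$, and define

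$$\Delta=\mathcal S\Delta+\mu_k\quad\text{on }\Sigma_k,\qquad k=K,K-1,\dots$$

The penalties $\mu_k\ge0$ will be bounded, continuous, zero on the boundary of $\Sigma_k$, and identically zero for $k\le0$. Since $\mathcal S$ preserves boundedness and continuity, $\Delta$ is then continuous and nonnegative, with $\Delta(0)=0$.

Suppose $\Delta$ is defined on $\Sigma_{k+1}$, where $1\le k\le K$. Let $\mathcal O_k\subset\Sigma_k$ be the set where all minimizers have $L>p_{k+1}/2$. This set is relatively open. Indeed, along a convergent sequence of states, a weak limit of minimizers is a minimizer, and the running cost is weakly lower semicontinuous.

We show below that $\mathcal U_k\subset\mathcal O_k$. By the separation, we can then choose $\mu_k$ with values in $[0,2\theta p_{k+1}]$ that equals $2\theta p_{k+1}$ on $\mathcal U_k$ and vanishes on $\mathcal P_k$ and outside $\mathcal O_k$. Since $2\theta=c/2$, this gives

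$$0\le W-\mathcal TW\le cL\quad\text{on }\mathbb R^n.$$

*Induction.* We prove, backwards in $k$, that $\mathcal U_k\subset\mathcal O_k$ and

$$\begin{aligned}
&\text{(a)}\quad \Delta\ge b_k&&\text{on }\mathcal A_k,\\
&\text{(b)}\quad \Delta\ge p_k+b_k+\theta p_{k+1}&&\text{on }\mathcal U_k,\\
&\text{(c)}\quad \Delta\le(1+\varepsilon)^2b_k&&\text{on }\mathcal P_k.
\end{aligned}$$

On $\mathcal U_K$, the term $\sigma^2$ alone gives $L\ge e^{-1/(2N)}p_{K+1}>p_{K+1}/2$. Properties (a)–(c) hold for $k=K$ because $\Delta=\mu_K$ on $\Sigma_K$, $b_K=0$, and $p_K=\theta p_{K+1}$.

Assume (a)–(c) for $k$. Take $x\in\mathcal A_{k-1}$ if $k$ opens a cycle, and $x\in\mathcal U_{k-1}$ otherwise. The pulse leads from $x$ to $\mathcal P_k$, so $\mathcal S\Delta(x)\le(1+\varepsilon)^2(p_k+b_k)$.

An input with $\|v_k\|^2\le p_k$ leads to $\mathcal U_k$ and is not a minimizer, by (b) and (5). An input with $\|v_k\|^2>4p_k/\theta$ is not a minimizer either, by (5). Every minimizer is therefore admissible and has $\|v_k\|^2>p_k$. By (a) and (6),

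$$p_k+b_k\le\mathcal S\Delta(x)\le(1+\varepsilon)^2(p_k+b_k),\qquad L(x)>p_k/2.\tag{7}$$

For $k\ge2$, this gives $\mathcal U_{k-1}\subset\mathcal O_{k-1}$. It also gives (b) for $k-1$, since $p_{k-1}+b_{k-1}=(1+\theta)p_k+b_k$. For (a) and (c), there are two cases.

- If $k$ opens a cycle, then $b_{k-1}=p_k+b_k$, and both follow from (7).
- Otherwise, $b_{k-1}=b_k$. On $\mathcal A_{k-1}$, we have $\mathcal S\Delta\ge\min\{b_k,4p_k/\theta\}=b_k$, which is (a). The input $v_k=0$ maps $\mathcal P_{k-1}$ into $\mathcal P_k$, which gives (c).

*Suboptimality.* For $k=1$, (7) and (4) give $J_W(x_0)\ge L(x_0)>\frac12(2/\sqrt e)^\nu$. The problem and $x_0$ do not depend on $\nu$, which is arbitrary. ∎

Since $W\ge V_\infty$, its sublevel sets are bounded. With $\hat V_i=W$, $c_e=0$, and a large ball as the domain, the hypotheses of the stability part of [1, Thm. 1] hold. The additional hypothesis on the earlier errors in its suboptimality part thus cannot be dropped.

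**Remark 1.** The example depends on both the normalization by $L$ and the nonconvexity of $W$. If $L$ is replaced by $V_1$ in (1), summation along the optimal trajectory gives $W\le(1+c)V_\infty$, as in [2].

If $W$ is convex, let $\kappa$ be the minimizer from $x_0$. Strong convexity gives $\|z_0\|^2+W(x_1)\ge\mathcal TW(x_0)+\|z_0-\kappa\|^2$ for every step $z_0$. Moreover, $c\|\kappa\|^2-\|z_0-\kappa\|^2\le\frac c{1-c}\|z_0\|^2$. With (1), this yields $W(x_0)\le\|z_0\|^2/(1-c)+W(x_1)$. Summation and (2) then give $J_W\le V_\infty/(1-c)^2$.

### B. The critical tolerance

We next show that the order of the plant in Theorem 1 must grow as $c\to0$. For a sequence $y=(y_k)_{k\ge0}$ in a Hilbert space, let

$$\|y\|_*^2=\sup_{K\ge1}\frac1K\sum_{k<K}\|y_k\|^2.$$

The following lemma adapts the idea, used in [11], of bounding an impulse response by a summable decreasing majorant.

**Lemma 2.** Let $\xi_k\to0$ in a Euclidean space of dimension at most $n$, and suppose

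$$\xi_k=F\xi_{k+1}+Gy_k,\qquad w_k=H\xi_{k+1}+Dy_k.$$

Assume that $\left[\begin{smallmatrix}F&G\\H&D\end{smallmatrix}\right]$ is a contraction between Hilbert spaces and that $F$ has spectral radius at most $e^{-1/\tau}$, where $\tau\ge1$. Then

$$\|w\|_*^2\le\gamma\|y\|_*^2,\qquad\gamma=Cn\min\{n,\log(2n\tau)\}.\tag{8}$$

*Proof.* Contractivity bounds both Gramians $\sum_j(HF^j)^*HF^j$ and $\sum_jF^jG(F^jG)^*$ by $I$. Taking the traces of the Gramians and of their product gives

$$\sum_{j\ge0}a_j\le n,\qquad\sum_{j\ge0}(j+1)\|HF^jG\|^2\le n,\tag{9}$$

where $a_j=\|HF^j\|\|F^jG\|\le1$ is nonincreasing. For nonincreasing weights $\omega_k\ge0$, summation by parts gives

$$\sum_k\omega_k\|y_k\|^p\le\|y\|_*^p\sum_k\omega_k,\qquad p=1,2.\tag{10}$$

Now $w_0=Dy_0+\sum_{j\ge0}HF^jGy_{j+1}$. Split this sum at an index $J$. For $j<J$, use the Cauchy–Schwarz inequality with weights $j+1$. For $j\ge J$, use $\|HF^jG\|\le\|F^J\|a_{\lfloor(j-J)/2\rfloor}$. By (9) and (10),

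$$\|w_0\|\le\Bigl(1+\sqrt{n(2+\log(J+1))}+(J+1+2n)\|F^J\|\Bigr)\|y\|_*.$$

For $J=0$, the factor is at most $Cn$.

In Schur form, $F$ is a diagonal matrix of norm at most $e^{-1/\tau}$ plus a strictly triangular matrix of norm at most $2$. Hence $\|F^J\|\le(2J)^ne^{-(J-n)/\tau}$ for $J\ge n$. For $J=\lceil(Cn\tau)^2\rceil$ with $C$ large, the factor is therefore at most $C\sqrt{n\log(2n\tau)}$. Thus $\|w_0\|^2\le\gamma\|y\|_*^2$.

Finally, group the indices into blocks of length $K$. The grouped system satisfies the same assumptions, with state matrix $F^K$, and its input has squared $*$-norm at most $K\|y\|_*^2$. Hence $\sum_{k<K}\|w_k\|^2\le\gamma K\|y\|_*^2$. ∎

**Theorem 2.** Consider an LQ problem of order $n$, and let $\gamma\ge1$ be as in (8). There is a constant $M$, depending only on the problem and the horizon, such that every $W$ satisfying Assumption 1 with $c\le1/(6\gamma)$ obeys

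$$J_W(x)\le(1+Mc)V_\infty(x),\qquad x\in\mathbb R^n.$$

*Proof.* *An energy identity.* Fix $x_0$ and let $z^*$ be the optimal trajectory from it. Then $\|z_k^*\|^2\le r_k:=M\rho^k\|x_0\|^2$ for some problem-dependent $\rho<1$. We consider trajectories $z=z^*+w$, where the state of $w=(\xi,v)$ lies in the controllable subspace $\mathcal C$.

Restricted to $\mathcal C$, the algebraic Riccati equation has a negative definite solution $-\Pi$. The eigenvalues of $A+BB^\top\Pi$ on $\mathcal C$ are negatives of optimal closed-loop poles [12]. With $y=v-B^\top\Pi\xi$, completing the square gives

$$\xi_{k+1}^\top\Pi\xi_{k+1}+\|y_k\|^2=\xi_k^\top\Pi\xi_k+\|w_k\|^2.\tag{11}$$

With the norm defined by $\Pi$, the linear map $(\xi_{k+1},y_k)\mapsto(\xi_k,w_k)$ thus has the properties required in Lemma 2.

For $\xi\in\mathcal C$, define

$$E_k(\xi)=\xi^\top\Pi\xi-2\xi^\top P_\infty x_k^*-V_\infty(x_k^*)+W(x_k^*+\xi).$$

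Optimality of $z^*$ gives $\langle z_k^*,w_k\rangle=\xi_k^\top P_\infty x_k^*-\xi_{k+1}^\top P_\infty x_{k+1}^*$. Together with (11), this yields

$$\|y_k\|^2+E_{k+1}(\xi_{k+1})-E_k(\xi_k)=\|z_k\|^2+W(x_{k+1})-W(x_k).\tag{12}$$

Since $W\ge0$, each $E_k$ attains its minimum $m_k$. Moreover, $-M\|x_k^*\|^2\le m_k\le W(x_k^*)$, so $m_k\to0$. The numbers

$$d_t=\sup_{k\ge t}(m_k-m_{k+1})$$

are therefore finite, nonnegative, and nonincreasing in $t$.

*Decrease of the minima.* Fix $t$, and let $\xi_{t+1}$ minimize $E_{t+1}$. Go back one step with $y_t=0$ to obtain $\xi_t$. Among all steps from $\xi_t$, this one minimizes the left side of (12). It is thus a minimizer for $\mathcal TW$ at $x_t^*+\xi_t$.

Continue with the controller from time $t+1$. By (2), $\xi_k\to0$ and $\Lambda=\|(z_k)_{k\ge t}\|_*^2$ is finite. By (1), the right side of (12) has modulus at most $c\|z_k\|^2$ for all $k\ge t$. For $k=t$, this gives

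$$m_t-m_{t+1}\le c\Lambda.\tag{13}$$

Summing (12) over $t<k<t+K$ and using $y_t=0$ gives

$$\sum_{k=t}^{t+K-1}\|y_k\|^2\le m_{t+1}-m_{t+K}+cK\Lambda\le K(d_t+c\Lambda).$$

Lemma 2 and $z=z^*+w$ now imply $\Lambda\le2r_t+2\gamma(d_t+c\Lambda)$. As $c\gamma\le1/6$, it follows that $c\Lambda\le3cr_t+d_t/2$.

This bound is nonincreasing in $t$. Taking suprema in (13) therefore gives $d_t\le3cr_t+d_t/2$, that is, $d_t\le6cr_t$. Consequently,

$$m_1\le\sum_{t\ge1}d_t\le M\|x_0\|^2.$$

*Suboptimality.* Let $\xi$ minimize $E_1$. The bound on $m_1$ and $W\ge0$ give $\|\xi\|\le M\|x_0\|$, and then $W(x_1^*+\xi)\le M\|x_0\|^2$. Since $\xi\in\mathcal C$, the state $x_1^*+\xi$ can be reached from $x_0$ in one step at cost at most $M\|x_0\|^2$. Hence $L(x_0)\le\mathcal TW(x_0)\le M\|x_0\|^2$.

This holds for every $x_0$, so (1) gives

$$W(x_k^*)\le\|z_k^*\|^2+W(x_{k+1}^*)+cM\|x_k^*\|^2.$$

Summation yields $W(x_0)\le(1+Mc)V_\infty(x_0)$, and (2) completes the proof. ∎

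Call a tolerance $c$ *safe* for a problem if $J_W(x)/V_\infty(x)$ is bounded over all $x\ne0$ and all $W$ satisfying Assumption 1.

**Corollary 1.** For $n\ge2$, let $c^*(n)$ be the supremum of the tolerances that are safe for every LQ problem of order at most $n$ with $\tau\le n$. Then

$$\frac1{Cn\log n}\le c^*(n)\le\frac{C\log^2n}{n}.$$

Without the restriction on $\tau$, the same holds with lower bound $1/(Cn^2)$.

*Proof.* Theorem 2 gives the lower bounds. For the upper bound, let $c$ be a sufficiently large constant times $\log^2n/n$. If $c\le1/2$, the problem in Theorem 1 has order at most $n$. Otherwise, $c^*(n)\le1<2c$. ∎

### C. Exact factors for quadratic iterates

Define

$$\Gamma(c)=\Bigl(\frac{1+c^2}{1-c^2}\Bigr)^2,\qquad\Gamma_0(c)=1+\max_{0\le s\le1}\frac{16c^2s^3(1-s)}{(1-c^2s^2)^2}.$$

Then $\Gamma(c)=1+4c^2+O(c^4)$ and $\Gamma_0(c)=1+\frac{27}{16}c^2+O(c^4)$.

**Theorem 3.** If a quadratic form $W$ satisfies Assumption 1, then $J_W\le\Gamma(c)V_\infty$. If also $\mathcal TW\ge W$, as holds for $W=V_i$, then $J_W\le\Gamma_0(c)V_\infty$. For every $c\in(0,1)$, both factors are the smallest possible, already over problems with two states and two inputs. The second remains the smallest possible over error-free iterates $V_i$, $i\ge1$.

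The proof reduces the problem to a few inner products, in the spirit of performance estimation [10].

*Proof.* *Reduction.* Let $\kappa(x)$ be the minimizing step from $x$, and let $\Phi x$ be its end point. The map $\kappa$ is linear and injective. By (1),

$$\mathcal TW(x)-W(x)=\langle\kappa(x),S\kappa(x)\rangle$$

for a self-adjoint operator $S$ with $\|S\|\le c$. If $\mathcal TW\ge W$, we can take $S\succeq0$. Expanding each step around the minimizer and summing gives, for every trajectory of finite cost,

$$\|z\|^2=W(x_0)+\sum_k\Bigl(\langle\kappa(x_k),S\kappa(x_k)\rangle+\|z_k-\kappa(x_k)\|^2+W(x_{k+1}-\Phi x_k)\Bigr).\tag{14}$$

Let $z$ be the closed-loop trajectory and $z^*$ the optimal one from $x_0$. Let $w=z-z^*$, with states $\xi_k$. Define the sequences $a=(\kappa(\xi_k))_k$, $b=(Sa_k)_k$, and $h=2w-b$. Apply (14) to $z+sw$. The coefficients of $s$ and $s^2$ give $\langle z,w\rangle=\langle z,b\rangle$ and $\|w\|^2\ge\langle a,b\rangle+\|w-a\|^2$. Equivalently,

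$$z\perp h-b,\qquad\|a\|^2\le\langle h,a\rangle.\tag{15}$$

*Upper bounds.* Optimality gives $z^*\perp w$. If $b=0$, then $w=0$ and there is nothing to prove. Otherwise, $t=\|b\|/\|h\|\le c$ by (15).

Let $2\phi$ be the angle between $h$ and $b$, and let $\vartheta$ be the angle between $h+b=2w$ and $h-b$. By (15), $|\langle z,w\rangle|\le\|z\|\|w\|\sin\vartheta$. Since $V_\infty(x_0)$ is the squared distance from $z$ to the line $\mathbb Rw$,

$$\frac{J_W(x_0)}{V_\infty(x_0)}\le\frac1{\cos^2\vartheta}=1+\Bigl(\frac{2t\sin2\phi}{1-t^2}\Bigr)^2.\tag{16}$$

With $t\le c$, this gives $\Gamma(c)$.

If $S\succeq0$, then $\|b\|^2\le c\langle a,b\rangle$. Let $\phi_1,\phi_2<\pi/2$ be the angles that $a$ makes with $b$ and $h$. Then $\|b\|\le c\|a\|\cos\phi_1$, $\|a\|\le\|h\|\cos\phi_2$, and $2\phi\le\phi_1+\phi_2$. Hence $t\le c\cos\phi_1\cos\phi_2\le c\cos^2\phi$. Setting $s=\cos^2\phi$ in (16) gives $\Gamma_0(c)$.

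*An extremal plant.* We now choose $a,h$ in $\mathbb R^2$, with $a=(1,0)^\top$ and $h^\top a=1$, and put $b=Sa$.

- For $\Gamma$, take $h=a$ and $S=c\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
- For $\Gamma_0$, take $h=(1,-\tan\phi)^\top$ and $S=c\,qq^\top$. Here $q=(\cos\phi,\sin\phi)^\top$, and $s=\cos^2\phi$ attains the maximum.

In both cases, $1/\cos^2\vartheta$ equals the claimed factor. Perturb $S$ so that its spectrum lies in $(-c,c)$ or $(0,c)$, respectively. This changes $\vartheta$ arbitrarily little.

Put $w=(h+b)/2$, and let $\zeta\perp h-b$ be a unit vector. For $\beta>0$, let $B$ have rows $\zeta^\top$ and $\beta a^\top$. It is invertible because $a^\top(h-b)>0$. Let $A_c$ be the upper triangular matrix with $A_c+A_c^\top=-B(I-S)B^\top$, and put $A=A_c+BB^\top$. Then

$$A+A^\top-BB^\top=BSB^\top.\tag{17}$$

Write $\lambda_1=\frac12\zeta^\top(I-S)\zeta>0$ and $\lambda_2=\frac12a^\top(I-S)a>0$. From $x_0=(1,0)^\top$, the stabilizing feedback $u=-B^\top x$ produces the input $-\zeta e^{-\lambda_1t}$.

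Compare this with $u=-B^\top x+s(w-a)e^{-\lambda_1t}$, where $s\in\mathbb R$. Write $x=(x^{(1)},x^{(2)})$ and $y=\beta x^{(2)}+se^{-\lambda_1t}$. Using $a^\top(w-a)=-\lambda_2$ and $\zeta^\top w=\zeta^\top b$, we obtain

$$\dot y=-\beta^2\lambda_2y-s\lambda_1e^{-\lambda_1t},\qquad\dot x^{(1)}=-\lambda_1x^{(1)}-\zeta^\top(a-b)y.$$

As $\beta\to\infty$, we have $y\to0$ and $u\to(sw-\zeta)e^{-\lambda_1t}$ in $L^2$. In the plane, $\min_s\|sw-\zeta\|^2=\cos^2\vartheta$. Fix the minimizing $s$ and a large $\beta$. The ratio of the two input energies is then arbitrarily close to $1/\cos^2\vartheta$, and both state trajectories are in $L^2$.

*Passing the test.* We now let the horizon vary. Take $W=x^\top Px$ and $Q\succ0$, with $(P,Q)$ close to $(I,0)$. As $T\to0$, the matrices of $(\mathcal TW-W)/T$ and $L/T$ tend to

$$A^\top P+PA-PBB^\top P+Q\qquad\text{and}\qquad Q+PBB^\top P.$$

By (17), these are close to $BSB^\top$ and $BB^\top\succ0$. Hence (1) holds for small $T$. Since $\Phi=I+T(A-BB^\top P)+O(T^2)$, the cost $J_W(x_0)$ tends to that of the feedback $-B^\top Px$. The comparison input bounds $V_\infty(x_0)$ from above. Thus $J_W(x_0)/V_\infty(x_0)$ comes arbitrarily close to the claimed factor. Rescaling time restores any prescribed horizon.

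*Error-free iterates.* It remains to obtain such pairs $(P,Q)$ from VI when $S\succ0$. By (17), $-A$ is Hurwitz. Put

$$G_t=\int_0^te^{-As}BB^\top e^{-A^\top s}ds,\qquad Z=I-G_\infty.$$

Then $AZ+ZA^\top=BSB^\top\succ0$. Hence $Z\succ0$ and $\tilde Q=A^\top Z^{-1}+Z^{-1}A\succ0$.

Take $Q=e^{-A^\top t}\tilde Qe^{-At}$, and let $x^\top Px$ be the optimal cost over $[0,t]$ without terminal cost. With $\chi(s)=e^{-As}x(s)=x(0)+\int_0^se^{-Ar}Bu(r)\,dr$, the state cost is

$$\int_0^t\|\tilde Q^{1/2}e^{-A(t-s)}\chi(s)\|^2ds=\chi(t)^\top Z^{-1}\chi(t)+o(1)\bigl(\|x(0)\|^2+\|u\|^2\bigr)$$

as $t\to\infty$. This holds because $\int_0^\infty e^{-A^\top s}\tilde Qe^{-As}ds=Z^{-1}$ and $\|\chi(t)-\chi(s)\|/\|u\|$ decays exponentially in $s$, uniformly in $t\ge s$ and $u\ne0$.

Minimizing over $u$ gives $P=(G_t+Z)^{-1}+o(1)\to I$, while $Q\to0$. For $T=t/i$, we have $V_i=x^\top Px$ exactly. Taking first $t$ and then $i$ large completes the proof. ∎

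**Remark 2.** For error-free VI, Theorem 3 improves the factor of [1] at every tolerance. Indeed, $(1-cs)^2\ge4s(1-s)(1-c)$ and $(1+cs)^2\ge4cs$ give $\Gamma_0(c)<1/(1-c)$.

## IV. Numerical Comparison

Table I evaluates $\Gamma_0$ for the double integrator studied in [1]. The factors $\alpha_{e,\delta}$ and the true cost ratios are taken from that paper, and the tolerances are recovered as $c=1-1/\alpha_{e,\delta}$. By Theorem 3, no bound that depends only on $c$ and holds for all LQ problems can reduce the remaining gap.

**Table I.** Suboptimality factors for error-free VI.

| $i$ | $c$ | $\alpha_{e,\delta}$ | $\Gamma_0(c)$ | true worst-case ratio |
|---|---|---|---|---|
| 1 | 0.613 | 2.5867 | 2.07 | 1.0681 |
| 2 | 0.158 | 1.1879 | 1.043 | 1.0022 |
| 3 | 0.0304 | 1.0314 | 1.0016 | 1.0001 |
| 4 | 0.0055 | 1.0055 | 1.00005 | 1.0000 |

## V. Conclusion

For LQ problems, a last-step test imposed at every state certifies stability for all $c<1$. What it says about performance depends on the approximator. Quadratic iterates incur a loss of second order in $c$, with exact constants that do not depend on the plant. General continuous iterates can incur unbounded cost unless the tolerance shrinks with the order of the plant. When the optimal time constants are at most $n$ horizons, the critical tolerance is $1/n$ up to logarithmic factors.

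The iterates in Theorem 1 are constructed adversarially, and we do not claim that a particular fitting method produces them. It remains open whether the critical tolerance is also of order $1/n$, up to logarithmic factors, for arbitrarily slow plants, and whether the constant in Theorem 2 can be made to depend only on $n$.

## References

[1] F. Moreno-Mora and S. Streif, "Closed-loop properties of value iteration in continuous time with approximation errors," arXiv preprint, Nov. 2026.

[2] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[3] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] L. Grüne and J. Pannek, "Practical NMPC suboptimality estimates along trajectories," *Systems Control Lett.*, vol. 58, 2009.

[5] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095.

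[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229.

[7] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965.

[8] Y. Li, A. Karapetyan, J. Lygeros, K. H. Johansson, and J. Mårtensson, "Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond," arXiv:2211.06187.

[9] S. Shi, A. Tsiamis, and B. De Schutter, "Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control," arXiv:2301.07876.

[10] A. Couthures, G. Bianchin, and J. M. Hendrickx, "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277.

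[11] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[12] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.
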